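\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Fourth-Root Law for Gender Parity in Three-Dimensional\\ Proportional Apportionment with Random Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a house of representatives be proportional with respect to districts, political lists, and gender at the same time? An apportionment of this kind need not exist. If the district and list totals are kept exact, the unavoidable deviation from gender parity can even be linear in the number $L$ of lists. In the simulations of Cembrano, Correa, D\'iaz, and Verdugo, however, it never exceeded three seats. In this work, we determine the order of this deviation for random votes. We assume that district magnitudes are bounded, that the list totals are fixed and not concentrated on a vanishing fraction of the lists, and that the votes are given by district, list, and gender effects times independent noise from a class that includes the uniform distribution. For all sufficiently large $L$, and uniformly in the number of districts, we prove that the least possible deviation has expectation $\Theta(L^{1/4})$ and that an exactly proportional apportionment exists with probability $\Theta(L^{-1/4})$. In this model, deviations are therefore far below the worst case, but every constant tolerance fails with probability tending to one. The exponent comes from a birthday phenomenon: the two apportionments that enclose parity differ along a cycle through about $\sqrt{L}$ lists, and the genders along this cycle are nearly unbiased.
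\end{abstract}

\section{Introduction}

Electoral laws often ask a single house to mirror a country in several respects. Districts should be represented according to their population, lists according to their votes, and, increasingly, women and men in equal numbers. For one such requirement, divisor methods give the classical answer: multiply the votes by a common factor and round. \citet{BD89a,BD89b} showed that two requirements can also be met exactly, with one multiplier for each district and one for each list.

A third requirement changes the picture. \citet{CCV22} showed that a $3$-proportional apportionment may fail to exist, and that one does exist if the totals in dimension $i$ may be missed by $\alpha_i$ seats, where $\sum_i 1/(\alpha_i+2)\le 1$. This condition allows at most one exact dimension. A legislator would like at least two, since district magnitudes are written in the law and list totals decide who governs. But then no constant bound on the gender deviation is possible. Take $L$ districts and $L$ lists with one seat each. In district $j$, give two votes to the woman of list $j$ and to the man of list $j+1$ modulo $L$, and one vote to every other candidate. The only proportional apportionments with exact district and list totals elect either only women or only men.

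\citet{CCDV24} built electoral methods on this notion and tested them on the 2021 Chilean Constitutional Convention. Their methods first try to keep districts and lists exact with a gender deviation of at most four seats, and they alter district magnitudes only if this fails. In simulations with $28$ districts and $22$ lists it never failed. Most instances needed no deviation at all, and none needed more than three seats. Much of the practical case for these methods rests on this observation, which the worst-case theory does not explain. One would like to know how likely exact proportionality is, how large the deviation is otherwise, and which feature of an election makes it grow.

\paragraph{Our contribution.}
We answer these questions up to constant factors in a random model. District magnitudes are bounded, and the list totals are fixed numbers that do not concentrate on a vanishing fraction of the $L$ lists. The votes are products of arbitrary district, list, and gender effects and of independent noise, which may be uniform or follow a law of similar shape (see Section~\ref{sec:prelims}). Let $\Delta$ be the least deviation from parity among the proportional apportionments with exact district and list totals. Theorem~\ref{thm:main} states that, for all sufficiently large $L$,
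\[
\EE[\Delta]=\Theta(L^{1/4})\qquad\text{and}\qquad
\PP(\Delta\le z)=\Theta\left(\min\left\{1,\frac{z+1}{L^{1/4}}\right\}\right)\quad\text{for every integer } z\ge0 .
\]
In particular, an exact $3$-proportional apportionment exists with probability $\Theta(L^{-1/4})$. The constants do not depend on the number of districts or on the house size, and we take no limit in either. The result covers elections with about as many lists as districts, as in Chile, and elections with arbitrarily many districts per list.

The theorem has two consequences for this model. The deviation grows so slowly that small values are to be expected at realistic sizes. It is nevertheless unbounded, and as $L$ grows the basic method of \citet{CCDV24} must alter a district magnitude with probability tending to one (Corollary~\ref{cor:tpm}).

To prove the theorem, we raise the multiplier of one gender continuously and follow the resulting biproportional apportionment. It changes by shifting seats around one cycle at a time, and parity is missed when one of these shifts jumps over it. The main difficulty is that the cycle is selected by a global optimization problem whose size grows with $L$. We complete the cycle to a mapping on districts and lists whose joint density with the multipliers is an explicit product. Two counting arguments on these mappings then show that the relevant length is $\sqrt L$ (Theorem~\ref{thm:cycles}). Finally, we show that after suitable conditioning the genders in different districts are independent and nearly unbiased, so that a cycle of length $k$ changes the number of women by about $\sqrt k$.

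\paragraph{Further related work.}
The description of biproportional apportionments as optimal flows, which we use throughout, is due to \citet{RZ07} and \citet{GP08}. \citet{MV21} studied parity mechanisms for lists and genders, and \citet{CMV25} strengthened the worst-case guarantee of \citet{CCV22} by also controlling the house size. The recent solution of the Koml\'os problem by \citet{GFL26} gives much stronger general discrepancy bounds, but such bounds do not survive two overlapping families of exact constraints. The obstruction is the familiar alternating cycle used above; see, e.g., \citet[Appendix A.1.3]{AS26}. Probabilistic analyses of apportionment in one dimension go back to P\'olya; see \citet{SPDD03} and \citet{Jan14}. Work on random integer programs, such as that of \citet{BDM22}, bounds integrality gaps for random constraint matrices. We are not aware of an earlier bound on the probability that a multidimensional proportional apportionment exists.

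Several of our tools have precedents. Two adjacent Lagrangian optima that enclose a side constraint appear in the work of \citet{BBGS11} on budgeted matchings. Lemma~\ref{lem:isolation} is a version of the isolation lemma \citep{MVV87,BV06}. Conditioning a random linear program on its optimal basis goes back to \citet{DFM86}, and \citet{Fri20} treats the optimal basis of a random assignment problem, given the dual variables, as a random spanning tree. \citet{HM98} found, by simulations and heuristic arguments, that the lowest excitations of random minimum matchings have square-root size. Theorem~\ref{thm:cycles} gives rigorous bounds of this type for ties.

\section{Preliminaries}\label{sec:prelims}

An election has $n$ districts, $L$ lists, and two genders. A \emph{cell} is a triple $e=(j,\ell,g)$ of a district, a list, and a gender, and $E$ is the set of the $2nL$ cells. The two cells with the same district and list form a \emph{pair}. We are given votes $\calV_e>0$, district magnitudes $q_j$, and list totals $m_\ell$. The magnitudes and totals are positive integers with $\sum_jq_j=\sum_\ell m_\ell=H$; lists entitled to no seat are discarded beforehand. We are also given a target $w\in\{\lfloor H/2\rfloor,\lceil H/2\rceil\}$ for the number of women. Let $\calX$ be the set of tensors $x\in\ZZ_{\ge0}^E$ with these district and list totals, and let $W(x)$ be the number of seats that $x$ gives to women.

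We describe a rounding rule by the logarithms $-\infty=s_0<0=s_1<s_2<\cdots$ of its signposts. The Jefferson/D'Hondt rule has $s_t=\log t$, and the Webster/Sainte-Lagu\"e rule has $s_t=\log(2t-1)$ for $t\ge1$. A tensor $x$ is \emph{proportional} if there are positive multipliers $\lambda_j,\lambda'_\ell,\lambda''_g$ such that
\begin{equation}\label{eq:prop}
s_{x_e}\le\log\big(\lambda_j\lambda'_\ell\lambda''_g\calV_e\big)\le s_{x_e+1}\qquad\text{for every } e=(j,\ell,g)\in E.
\end{equation}
The quantity we study is
\[
\Delta=\min\{|W(x)-w|: x\in\calX\text{ is proportional}\}.
\]
In the terminology of \citet{CCDV24}, it is the least $z$ for which a $(0,0,z)$-approximate $3$-proportional apportionment exists.

\paragraph{The random model.}
Let $\kappa\ge2$ be an integer. A random election is \emph{$\kappa$-regular} if $q$, $m$, and $w$ are deterministic and the following conditions hold.
\begin{enumerate}[label=(\Roman*)]
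\item\label{as:q} \textbf{(Magnitudes)} Every district has at most $\kappa$ seats.
\item\label{as:m} \textbf{(List totals)} Any $\lceil L/\kappa\rceil$ lists together hold at most $(1-1/\kappa)H$ seats.
\item\label{as:v} \textbf{(Votes)} For $e=(j,\ell,g)$ we have $\calV_e=v_jv'_\ell v''_g\exp(-\xi_e)$, where the $\xi_e$ are independent. Each $\xi_e$ is positive and has a density $\rho_e=\exp(-\phi_{j\ell})$ on $(0,\infty)$, where $1/\kappa\le\phi'_{j\ell}\le\kappa$. The positive factors $v_j,v'_\ell,v''_g$ are arbitrary and may depend on $\xi$.
\end{enumerate}
The choice $\phi_{j\ell}(t)=t$ makes the noise $\exp(-\xi_e)$ uniform on $(0,1)$. Condition~\ref{as:m} allows a few lists to hold most of the seats. The factors $v'_\ell$ can be chosen to give the lists any prescribed national vote counts, so $m$ may be the apportionment of these counts.\footnote{Uniform noise corresponds to the third simulation model of \citet{CCDV24}, apart from a small lower cutoff. In their simulations the national vote counts vary with the sample, whereas we fix the list totals in advance.}

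Note that $L\le H\le\kappa n$. We set $\rho_e=0$ on $(-\infty,0]$. The bounds on $\phi'_{j\ell}$ give $\rho_e(t+u)\ge\exp(-\kappa u)\rho_e(t)$ for $u\ge0$, as well as
\begin{equation}\label{eq:hazard}
\frac{\rho_e(t)}{\kappa}\le\PP(\xi_e\ge t)\le\kappa\rho_e(t)\quad(t>0),\qquad\quad
\frac{t}{2\kappa}\le\PP(\xi_e\le t)\le\kappa t\quad(0\le t\le1).
\end{equation}
In particular, $\rho_e\le\kappa$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and the rounding rule and may change from line to line. Subscripts indicate further dependence. For a measure $\mu$ we write $\mu[F]=\int F\,d\mu$.

\paragraph{Flows and potentials.}
Given costs $y\in\RR^E$, we call $x$ \emph{$y$-optimal} if it minimizes $\sum_e\sum_{t=1}^{x_e}(y_e+s_t)$ over $\calX$. The \emph{residual graph} of $x$ has the districts and the lists as vertices. Each cell $e=(j,\ell,g)$ contributes an \emph{up arc} $j\to\ell$ of cost $y_e+s_{x_e+1}$ and, if $x_e\ge1$, a \emph{down arc} $\ell\to j$ of cost $-y_e-s_{x_e}$. This graph is strongly connected because every district and every list has a seat. By the optimality conditions for convex cost flows \citep[Chapter 14]{AMO93}, $x$ is $y$-optimal if and only if its residual graph has no directed cycle of negative cost, and this holds if and only if there are \emph{potentials} $(\alpha,\beta)\in\RR^n\times\RR^L$ with
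\begin{equation}\label{eq:pot}
s_{x_e}\le\alpha_j+\beta_\ell-y_e\le s_{x_e+1}\qquad\text{for every } e=(j,\ell,g)\in E.
\end{equation}
We normalize $\beta_1=0$. The up arc of $e$ is \emph{tight} if the right inequality is an equality, and the down arc is tight if the left one is. They cannot both be tight.

By a \emph{cycle} we mean a simple directed cycle $Z$ of the residual graph, other than one formed by the two arcs of a single cell. Let $\chi^Z\in\{0,\pm1\}^E$ be $+1$ on the cells of its up arcs and $-1$ on those of its down arcs, so that $x+\chi^Z\in\calX$. The \emph{length} $k$ of $Z$ is its number of districts, and its \emph{gain} is $K=W(x+\chi^Z)-W(x)$. Thus $|K|\le k\le\min\{n,L\}$.

For $\gamma\ge0$, let $o(\gamma)\in\RR^E$ equal $\gamma$ on the male cells and $0$ on the female cells. For $\gamma<0$, let it equal $|\gamma|$ on the female cells and $0$ on the male cells. We call women \emph{favored} in the first case and men in the second. The multipliers absorb the factors in~\ref{as:v}, so comparing \eqref{eq:prop} with \eqref{eq:pot} shows that
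\begin{equation}\label{eq:equiv}
x\in\calX\text{ is proportional}\iff x\text{ is }(\xi+o(\gamma))\text{-optimal for some }\gamma\in\RR.
\end{equation}
Whenever $\gamma$ is fixed, the symbols $y$ and $\xi$ are related by $y=\xi+o(\gamma)$.

\section{Theoretical Results}\label{sec:theory}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Fix $\kappa\ge2$ and a rounding rule. There are positive constants $c$, $C$, $L_0$, and $C_a$ for each $a\ge1$, such that every $\kappa$-regular election with $L\ge L_0$ lists satisfies
\[
c\min\left\{1,\frac{z+1}{L^{1/4}}\right\}\le\PP(\Delta\le z)\le C\,\frac{z+1}{L^{1/4}}\qquad\text{for every integer } z\ge0,
\]
as well as $\EE[\Delta]\ge cL^{1/4}$ and $\EE[\Delta^a]\le C_aL^{a/4}$ for every $a\ge1$.
\end{theorem}

In Section~\ref{subsec:ties}, we express the law of $\Delta$ through a measure on ties between two apportionments. Section~\ref{subsec:length} bounds the length of the cycle in a tie, and Section~\ref{subsec:genders} describes the genders of the elected candidates. We combine these results in Section~\ref{subsec:proof}.

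\subsection{From Deviations to Ties}\label{subsec:ties}

A \emph{tie} is a triple $(y,x,Z)$ such that $Z$ is a cycle for $x$ and both $x$ and $x+\chi^Z$ are $y$-optimal. For fixed $(x,Z)$, these vectors $y$ form a polyhedron inside a hyperplane with normal $\chi^Z$. We give this hyperplane the Lebesgue measure obtained by dropping one coordinate that belongs to $Z$. The choice of the coordinate does not matter, since the nonzero entries of $\chi^Z$ are $\pm1$. Let $\nu_\gamma$ be the measure on ties that has density
\[
\prod_{e\in E}\rho_e\big(y_e-o_e(\gamma)\big)
\]
with respect to these measures. We regard $k$, $K$, and $R=w-W(x)$ as functions of a tie.

\begin{lemma}\label{lem:crossing}
Suppose that $H\ge2$. Almost surely, there is exactly one choice of $\gamma^*\in\RR$ and a tie $(\xi+o(\gamma^*),x,Z)$ with $0\le R<K$. This \emph{critical} tie satisfies $\Delta=\min\{R,K-R\}$. For every measurable $F\ge0$, its law is given by
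\begin{equation}\label{eq:crossing}
\EE\big[F(\gamma^*,y,x,Z)\big]=\int_\RR\nu_\gamma\big[K\,\one_{\{0\le R<K\}}\,F(\gamma,\cdot)\big]\,d\gamma .
\end{equation}
Moreover, for every $\gamma$, $\nu_\gamma$-almost every tie has no optimal solution besides $x$ and $x+\chi^Z$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:pot} says that each $x_e$ minimizes $\sum_{t=1}^{x_e}(y_e+s_t-\alpha_j-\beta_\ell)$. The sum of these expressions differs from the objective by a constant on $\calX$, so potentials for one optimal solution are valid for all of them. Hence two optimal solutions differ by at most one in each cell. Their difference is a sum of cycles of tight arcs, and each of these cycles also leads to an optimal solution. If there are exactly two optimal solutions, they therefore differ by one cycle.

Three distinct optimal solutions cannot be collinear, since they differ by at most one in each cell. Their existence thus confines $y$ to a finite union of affine subspaces of codimension two. This proves the last assertion. It also shows that, almost surely, $\xi+o(\gamma)$ has at most two optimal solutions for every $\gamma$ simultaneously.

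Up to a term that does not depend on $x$, the objective for $\xi+o(\gamma)$ is the objective for $\xi$ minus $\gamma W(x)$. The optimal value of $W$ is therefore a nondecreasing step function of $\gamma$, which runs from $0$ to $H$. At each jump there are exactly two optimal solutions, and they form a tie. Since $0\le w<H$, exactly one jump has $W(x)\le w<W(x)+K$. By \eqref{eq:equiv}, both ends of this jump are attained by proportional tensors in $\calX$, and no value strictly between them is. Hence $\Delta=\min\{R,K-R\}$.

Finally, fix $(x,Z)$ with $0\le R<K$. We have $\langle\chi^Z,o(\gamma)\rangle=-\gamma K$. So the map $(\gamma,y)\mapsto y-o(\gamma)$, with $y$ in the hyperplane of $(x,Z)$, is injective and has Jacobian $K$. Changing variables and summing over $(x,Z)$ gives \eqref{eq:crossing}.
\end{proof}

The next lemma bounds the total weight of ties and lets us transfer rare events from $\PP$ to $\nu_\gamma$. For a Borel set $\calB\subseteq\RR^E$, let $\calB^+$ be the set of vectors that agree with some member of $\calB$ in all but at most one coordinate.

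\begin{lemma}\label{lem:isolation}
Under \ref{as:q} and \ref{as:v}, we have $\nu_\gamma[k\one_{\{\xi\in\calB\}}]\le2\kappa^2nL\,\PP(\xi\in\calB^+)$ for every $\gamma$. In particular, $\nu_\gamma[k]\le2\kappa^2nL$.
\end{lemma}

\begin{proof}
The length $k$ counts the cells whose up arc lies in $Z$. Fix a cell $e$ and all costs except $y_e$. The optimal value of $x_e$ is nonincreasing in $y_e$ and lies in $\{0,\ldots,\kappa\}$, so it has at most $\kappa$ jumps. For almost all values of the other costs, each tie that uses the up arc of $e$ has only two optimal solutions, and hence corresponds to a different jump. Each of these ties has $\rho_e(\xi_e)\le\kappa$. If one of them has $\xi\in\calB$, then $\xi\in\calB^+$ for every value of $y_e$. We conclude by integrating over the other costs and summing over the $2nL$ cells.
\end{proof}

\subsection{The Length of a Tied Cycle}\label{subsec:length}

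In this section we show that no single length carries much weight, and that lengths far above $\sqrt L$ are negligible. No assumption on the list totals is needed.

\begin{theorem}\label{thm:cycles}
Under \ref{as:q} and \ref{as:v}, for every $\gamma\in\RR$, every integer $t\ge1$, and every $b\ge0$,
\[
\nu_\gamma(k=t)\le Cn\qquad\text{and}\qquad\nu_\gamma[k^b]\le C_b\,nL^{(b+1)/2}.
\]
\end{theorem}

The proof uses a canonical choice of potentials. A \emph{frame} for $x$ is a set of residual arcs, one leaving each vertex, that contains exactly one directed cycle and at most one arc of each cell. For a district $j$, a \emph{$j$-tree} is a set of residual arcs, one leaving each vertex other than $j$, that contains no directed cycle. If $j$ lies on the cycle of a frame, then deleting the arc that leaves $j$ produces a $j$-tree.

Fix $\gamma$, and write $h_e=\alpha_j+\beta_\ell-o_e(\gamma)$ for $e=(j,\ell,g)$. For a frame or a $j$-tree $B$, define $p(x,B,\alpha,\beta)=\prod_{e\in E}p_e$, where
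\[
p_e=\begin{cases}
\rho_e(h_e-s_{x_e+1})&\text{if $B$ contains the up arc of }e,\\
\rho_e(h_e-s_{x_e})&\text{if $B$ contains the down arc of }e,\\
\PP(s_{x_e}\le h_e-\xi_e\le s_{x_e+1})&\text{otherwise.}
\end{cases}
\]
Let $k(B)$ be the length of the cycle of a frame $B$.

\begin{lemma}\label{lem:frames}
For every function $f\ge0$ and every district $j$,
\[
\nu_\gamma[f(k)]=\sum_{x\in\calX}\ \sum_{\text{frames }B}f(k(B))\int p(x,B,\alpha,\beta)\,d\alpha\,d\beta,
\qquad
\sum_{x\in\calX}\ \sum_{j\text{-trees }B}\int p(x,B,\alpha,\beta)\,d\alpha\,d\beta=1,
\]
where the integrals run over all $(\alpha,\beta)$ with $\beta_1=0$.
\end{lemma}

\begin{proof}
Consider a tie $(y,x,Z)$ and a vertex $v$ of $Z$. Let $\delta(u)$ be the least cost of a residual path from $u$ to $v$. Taking $\alpha=\delta$ on the districts and $\beta=-\delta$ on the lists gives potentials, which we normalize by adding a constant to $\delta$. The arcs of $Z$ are tight, because $Z$ has cost zero. Together with the arcs that leave the other vertices in a shortest-path tree to $v$, they form a frame of tight arcs.

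Conversely, suppose that a frame containing $Z$ is tight for some potentials. Then every vertex has a tight path to $v$, so these are the potentials just defined.

Now fix $x$ and a frame $B$ with cycle $Z$, and drop one cell of $Z$. The remaining cells of $B$ form a spanning tree of the bipartite graph of districts and lists. Tightness thus defines an affine bijection, with determinant $\pm1$, between their costs and $(\alpha,\beta)$. The hyperplane equation of $(x,Z)$ says that the arc of the dropped cell is tight as well. Given $(\alpha,\beta)$, each cost outside $B$ ranges freely over the interval given by \eqref{eq:pot}. Integrating these costs shows that $\int p\,d\alpha\,d\beta$ is the measure of the ties $(y,x,Z)$ for which $B$ is tight.

A second tight frame would contain a tight arc outside $B$. This arc would lie in a cell not used by $B$, whose cost would then be an endpoint of its interval. This happens only on a null set, so almost every tie is counted exactly once. The first identity follows.

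The second identity follows in the same way. Almost surely, $\xi+o(\gamma)$ has a unique optimal solution, and there are unique potentials and a unique $j$-tree that is tight for them. The probability of a given $(x,B)$ is $\int p\,d\alpha\,d\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
We modify $B$ while keeping $(x,\alpha,\beta)$ fixed. Call a cell \emph{open} if $x_e=0$ and $h_e>0$. We use two facts.
\begin{enumerate}[label=(\alph*)]
\item\label{op:delete} Deleting an up arc multiplies $p$ by at least $c$. Indeed, $x_e\le\kappa$, and the new factor of the cell is
\[
\int_0^{s_{x_e+1}-s_{x_e}}\rho_e(h_e-s_{x_e+1}+u)\,du\ \ge\ c\,\rho_e(h_e-s_{x_e+1}).
\]
\item\label{op:add} Adding the up arc of an open cell multiplies $p$ by $\rho_e(h_e)/\PP(\xi_e\ge h_e)\ge1/\kappa$, by \eqref{eq:hazard}.
\end{enumerate}

\noindent\textbf{Cycles of a given length.}
Let $B$ be a frame with $k(B)=t$. Follow its arcs from district $1$, and let $j_1,\ldots,j_N$ be the districts visited before any district is repeated. The next district is $j_{N+1-t}$, and $j_N$ lies on the cycle. Delete the arc that leaves $j_N$ to obtain a $j_N$-tree $B'$.

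We claim that each $B'$ arises from at most $2\kappa$ frames of length $t$. The path in $B'$ from district $1$ to the root reveals $j_1,\ldots,j_N$, and hence $j_{N+1-t}$. The deleted arc leads to a list with a down arc into $j_{N+1-t}$, that is, to a list with a seat in that district. There are at most $\kappa$ such lists, and there are two choices for the gender. By the claim, \ref{op:delete}, and both identities of Lemma~\ref{lem:frames},
\[
\nu_\gamma(k=t)\le C\sum_{j=1}^n\ \sum_{x\in\calX}\ \sum_{j\text{-trees }B'}\int p(x,B',\alpha,\beta)\,d\alpha\,d\beta=Cn .
\]

\noindent\textbf{Long cycles.}
Let $B$ be a frame with $p>0$, and write its cycle as $j_1\to\ell_1\to j_2\to\cdots\to j_k\to\ell_k\to j_1$. The factor of the up arc $j_i\to\ell_i$ is positive, so $\alpha_{j_i}+\beta_{\ell_i}>0$ for every $i$.

There are at least $k^2/4-k/2$ unordered pairs of indices $\{i,i'\}$ at cyclic distance at least $k/4$. Order each of them so that $\beta_{\ell_{i'}}\ge\beta_{\ell_i}$. The cell of the favored gender in district $j_i$ and list $\ell_{i'}$ then has $h_e>0$. At most $\kappa k$ of these cells hold a seat. If $k$ exceeds a suitable constant $k_0$, at least $k^2/8$ of them are therefore open.

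For each of these open cells, replace the arc that leaves $j_i$ by the up arc of the cell. Since an open cell has no down arc, the result is a frame $B'$. Its cycle is $j_i\to\ell_{i'}\to j_{i'+1}\to\cdots\to j_i$, so $k(B')\ge k/4$. By \ref{op:delete} and \ref{op:add}, the replacement multiplies $p$ by at least $c$.

Each $B'$ arises from at most $2L$ such replacements. To see this, suppose that we know the list $\ell_i$ and the gender of the deleted arc. The walk from $\ell_i$ along $B'$ first meets the cycle of $B'$ at $\ell_{i'}$, and the predecessor of $\ell_{i'}$ on that cycle is $j_i$. This recovers $B$. Summing over all replacements, and using $k^{a+2}\le k_0^2k^a$ for the frames with $k\le k_0$, we obtain
\[
\nu_\gamma[k^{a+2}]\le C_aL\,\nu_\gamma[k^a]\qquad\text{for every }a\ge0 .
\]
Starting from Lemma~\ref{lem:isolation}, induction gives $\nu_\gamma[k^a]\le C_anL^{(a+1)/2}$ for every odd positive integer $a$. For general $b\ge0$, take an odd $a\ge b$ and split at $k=\sqrt L$:
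\[
\nu_\gamma[k^b]\le\sum_{t\le\sqrt L}Cn\,t^b+L^{(b-a)/2}\,\nu_\gamma[k^a]\le C_b\,nL^{(b+1)/2}.\qedhere
\]
\end{proof}

\subsection{The Genders of the Elected Candidates}\label{subsec:genders}

From now on the election is $\kappa$-regular and $L$ is sufficiently large. Since $n\ge L/\kappa$, so is $n$. We need to treat ties and ordinary optimal solutions together. Let $\nu^0_\gamma$ be the law of $(y,x,\emptyset)$, where $y=\xi+o(\gamma)$ and $x$ is the almost surely unique $y$-optimal solution. For these triples we set $k=K=0$. We refer to triples of both kinds as \emph{configurations}.

Set $\varepsilon=1/(8\kappa^2)$ and $\eta=\varepsilon/(24\kappa)$. A cell $e$ is a \emph{witness} if it holds exactly one seat, the other cell of its pair holds none, and every other cell $e'$ of its district has $y_{e'}\ge y_e+\eta/L$. A district has at most one witness. Let $T$ be the number of witnesses in districts outside $Z$. Witnesses will supply both the randomness in the number of women and its response to $\gamma$. We first show that there are many of them.

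\begin{lemma}\label{lem:typical}
There is a constant $\zeta>0$ such that $\mu(T<\zeta n)\le C_bn^{-b}$ for every $b\ge0$, every $|\gamma|\le\eta/L$, and $\mu\in\{\nu_\gamma,\nu_\gamma^0\}$.
\end{lemma}

\begin{proof}
For a large constant $A$, consider the following properties of $\xi$.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:one} For every gender $g$, every set $J$ of $\lceil\varepsilon n\rceil$ districts, and every set $\Lambda$ of $\lceil L/\kappa\rceil$ lists, more than $\kappa n$ cells of $J\times\Lambda\times\{g\}$ have $\xi_e<A/L$.
\item\label{p:two} At most $\varepsilon n$ districts contain a cell with $\xi_e\le3\eta/L$ or a pair whose cells both have $\xi_e<A/L$.
\end{enumerate}
By \eqref{eq:hazard}, each count in \ref{p:one} has mean at least $\varepsilon An/(2\kappa^2)$, and there are at most $2^{(\kappa+1)n+1}$ such counts. A district is counted in \ref{p:two} with probability at most $6\kappa\eta+\kappa^2A^2/L\le\varepsilon/2$. Changing one coordinate of $\xi$ changes each count by at most one. Let $\calB$ be the set where one of the two properties fails. For $A$ large, Chernoff's bound and a union bound give $\PP(\xi\in\calB^+)\le C\exp(-cn)$.

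Call a configuration \emph{exceptional} if $\xi\in\calB$ or $k>\varepsilon n$. By Lemma~\ref{lem:isolation}, and by Theorem~\ref{thm:cycles} with Markov's inequality and $L\le\kappa n$, the exceptional configurations have measure at most $C_bn^{-b}$ for every $b$.

Call a cell $e$ \emph{movable} if it meets three conditions: $\xi_e<A/L$; its district lies outside $Z$ and has no witness; and replacing $\xi_e$ by any value in $(0,\eta/L)$ yields a configuration with the same $x$ and $Z$ in which $e$ is a witness. We claim that a nonexceptional configuration with $T\le\varepsilon n$ has at least $\varepsilon n$ movable cells.

Take potentials for $x$. Let $J$ and $\Lambda$ be sets of the sizes in \ref{p:one} with the largest values of $\alpha$ and $\beta$, respectively. Since $H\le\kappa n$, some cell of the favored gender in $J\times\Lambda$ has $\xi_e<A/L$ and no seat. By \eqref{eq:pot}, its two potentials sum to less than $A/L$. Hence
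\begin{equation}\label{eq:small}
\alpha_j+\beta_\ell<A/L<s_2\qquad\text{for all } j\notin J\text{ and }\ell\notin\Lambda.
\end{equation}
By \ref{as:q} and \ref{as:m}, at least $H/\kappa^2\ge8\varepsilon n$ districts give a seat to a list outside $\Lambda$. Discard those in $J$, those counted in \ref{p:two}, those on $Z$, and those with a witness. At least $\varepsilon n$ districts remain. In each of them, choose a cell $e$ that holds a seat and whose list is outside $\Lambda$.

By \eqref{eq:pot} and \eqref{eq:small}, we have $x_e=1$ and $\xi_e<A/L$. If the other cell of the pair held a seat, it would satisfy the same bound, and the district would be counted in \ref{p:two}. Now lower $\xi_e$ to any value in $(0,\eta/L)$. By \eqref{eq:small}, the potentials remain valid, so we still have a configuration. In it, $y_e\le2\eta/L$, while all other costs in the district exceed $3\eta/L$. Thus $e$ becomes a witness, which proves the claim.

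Next fix $t$, $x$, $Z$, a cell $e$ in a district outside $Z$, and all costs except $y_e$. The values of $\xi_e$ for which we obtain a configuration with $T=t$ and $e$ movable have probability at most $\kappa A/L$. If there is any such value, then every value in $(0,\eta/L)$ gives a configuration with $T=t+1$ in which $e$ is a witness. These values have probability at least $\eta/(2\kappa L)$. Integrating over the other costs and summing over $x$, $Z$, and $e$, we get
\[
\varepsilon n\;\mu(T=t,\text{ not exceptional})\le C(t+1)\,\mu(T=t+1)\qquad\text{for }t\le\varepsilon n.
\]
If $\zeta$ is small enough, it follows that
\[
\mu(T=t)\le\tfrac12\,\mu(T=t+1)+\mu(\text{exceptional})\qquad\text{for } t\le2\zeta n.
\]
The total mass of $\mu$ is at most $Cn^2$ by Lemma~\ref{lem:isolation}. Iterating the last inequality, we obtain $\mu(T=t)\le Cn^22^{-\zeta n}+2\mu(\text{exceptional})$ for each $t<\zeta n$. Summing over $t$ finishes the proof.
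\end{proof}

We call a configuration \emph{typical} if $T\ge\zeta n$. We now condition on the part of a configuration that does not involve gender. Consider two operations: exchanging the two cells of a pair, simultaneously in $y$, $x$, and $Z$; and adding a constant to all costs of one district. Both map configurations to configurations and preserve the underlying Lebesgue measures. They also preserve $k$, $T$, and the set of districts on $Z$. The \emph{orbit} of a configuration is its class under these operations.

In each pair, call the cell of smaller cost \emph{leading}. By optimality, it holds at least as many seats as the other cell. Outside a null set, the two costs can be equal only if $Z$ consists of the two cells of the pair. In that case their seat counts differ by one, and we let the cell with more seats lead. The \emph{sign} $\sigma_{j\ell}$ of the pair is $+1$ if the leading cell is female and $-1$ otherwise. Let $d_{j\ell}\ge0$ be the difference between the seat counts of its cells, which is determined by the orbit. District $j$ then elects $q_j/2+S_j$ women, where
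\[
S_j=\frac12\sum_\ell\sigma_{j\ell}\,d_{j\ell}\qquad\text{and}\qquad\sum_\ell d_{j\ell}\le\kappa .
\]
Let $S$ be the sum of $S_j$ over the districts outside $Z$, and put $\tau=L\sqrt n\,\gamma$.

\begin{lemma}\label{lem:signs}
Let $|\gamma|\le\eta/L$ and $\mu\in\{\nu_\gamma,\nu^0_\gamma\}$. Write $\PP_*$ and $\EE_*$ for the conditional law under $\mu$ given a typical orbit. Under $\PP_*$, the sign vectors of different districts are independent, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{s:mean} The mean $\EE_*S$ has the sign of $\gamma$, and $c\sqrt n\,|\tau|\le|\EE_*S|\le C\sqrt n\,|\tau|$.
\item\label{s:gain} For every $a\ge1$, we have $\EE_*|K|^a\le C_ak^{a/2}(1+|\tau|)^a$.
\item\label{s:upper} For every $u$, we have $\PP_*(S=u)\le Cn^{-1/2}\exp\big(-c(u-\EE_*S)^2/n\big)$.
\item\label{s:lower} Let $M>0$, and let $n$ be large in terms of $M$. Then $\PP_*(S=u)\ge c_Mn^{-1/2}$ whenever $|u-\EE_*S|\le M\sqrt n$ and $u$ lies in the coset of $\ZZ$ in which $S$ takes its values.
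\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we may assume that $\gamma\ge0$. The members of an orbit are parametrized by the signs and by the least cost in each district. By invariance, the underlying Lebesgue measure is the product of a measure on orbits, the counting measure on signs, and the Lebesgue measure on least costs. The density of $\mu$ is a product over districts, which gives independence.

Fix a district. Index its cells by their list and by whether they lead. Write their costs as $t+\bar y_e$, where $\min_e\bar y_e=0$, so that $\bar y$ is determined by the orbit. A sign vector $\sigma$ assigns to each of these cells a gender, and hence a value $o_e^\sigma\in\{0,\gamma\}$. Extend each $\phi_{j\ell}$ to $\RR$ with derivative in $[1/\kappa,\kappa]$, and write $\phi_e$ for the function of the pair of $e$. The conditional probability of $\sigma$ is proportional to
\[
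\omega(\sigma)=\int_{t(\sigma)}^\infty\exp(-\Phi_\sigma(t))\,dt,\quad\text{where}\quad
\Phi_\sigma(t)=\sum_e\phi_e(t+\bar y_e-o^\sigma_e),\quad t(\sigma)=\max_e\,(o^\sigma_e-\bar y_e).
\]

Let $\sigma^+$ and $\sigma^-$ differ only in one pair, where they equal $+1$ and $-1$, respectively. Both cells of the pair have the same function $\phi_e$, so $|\Phi_{\sigma^+}-\Phi_{\sigma^-}|\le2\kappa\gamma$. Passing from $\sigma^+$ to $\sigma^-$ moves the term $\gamma$ to the cheaper cell, so $0\le t(\sigma^-)-t(\sigma^+)\le\gamma$. If the pair contains a witness, then $t(\sigma^+)=0$ and $t(\sigma^-)=\gamma$, because every other cell has $\bar y_e\ge\eta/L\ge\gamma$.

We have $2L/\kappa\le\Phi_\sigma'\le2\kappa L$. As in \eqref{eq:hazard}, the function $t\mapsto\log\int_t^\infty\exp(-\Phi_\sigma)$ therefore decreases at a rate between $2L/\kappa$ and $2\kappa L$. It follows that
\[
-2\kappa\gamma\le\log\frac{\omega(\sigma^+)}{\omega(\sigma^-)}\le2\kappa(L+1)\gamma\le1,
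\]
and for the pair of a witness the lower bound improves to $(2L/\kappa-2\kappa)\gamma\ge L\gamma/\kappa$. Given all other signs, each sign thus takes both values with probability at least $c$. Its mean lies in $[-C\gamma,CL\gamma]$, and it is at least $cL\gamma$ for the pair of a witness.

The pair of a witness has $d_{j\ell}=1$. Hence $c\zeta nL\gamma-Cn\gamma\le\EE_*S\le CnL\gamma$, which gives \ref{s:mean} since $L$ is large.

The gain $K$ is a sum of $k$ independent terms, one for each district on $Z$. Each term is the indicator that the up arc at that district is female minus the indicator that the down arc is female. It is thus of the form $(\pm\sigma\pm\sigma')/2$ for two signs $\sigma,\sigma'$ of the district, possibly the same one. Since $k\le n$, we get $|\EE_*K|\le CkL\gamma\le C\sqrt k\,\tau$, and Hoeffding's inequality gives \ref{s:gain}.

If we also condition on all signs except those of the $T$ witness pairs, then $S$ is a constant plus a sum of $T\ge\zeta n$ independent Bernoulli variables with parameters in $[c,1-c]$. Therefore $cn\le\operatorname{Var}_*S\le Cn$ and
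\begin{equation}\label{eq:fourier}
|\EE_*\exp(i\theta S)|\le\exp(-cn\theta^2)\qquad\text{for }|\theta|\le\pi .
\end{equation}
Split the districts outside $Z$ into two groups with at least $\zeta n/3$ witnesses each, and write $S=S'+S''$ accordingly. Both sums satisfy \eqref{eq:fourier}, so by Fourier inversion neither has an atom larger than $Cn^{-1/2}$. If $S=u$, then one of the two sums is at distance at least $|u-\EE_*S|/2$ from its mean, and it determines the value of the other. Independence and Hoeffding's inequality give \ref{s:upper}.

Finally, $S$ is a sum of at most $n$ independent terms bounded by $\kappa$. By Taylor's theorem, the characteristic function of $(S-\EE_*S)/\sqrt n$ differs from that of a centered Gaussian with the same variance by $O(n^{-1/2})$ on each fixed interval, uniformly over typical orbits. Together with \eqref{eq:fourier}, Fourier inversion shows that $\sqrt n\,\PP_*(S=u)$ differs by $o(1)$ from the density of that Gaussian at $(u-\EE_*S)/\sqrt n$, uniformly over $u$ in the coset. This proves \ref{s:lower}.
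\end{proof}

\subsection{The Fourth-Root Law}\label{subsec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\calT$ be the event that $|\gamma^*|\le\eta/L$ and the critical tie is typical. We first show that
\begin{equation}\label{eq:T}
\PP(\calT^c)\le C_bn^{-b}\qquad\text{for every }b\ge0 .
\end{equation}
If $\gamma^*>\eta/L$, then the optimal solution at $\gamma=\eta/L$ has $W\le w$, that is, $S\le1/2$. Under $\nu^0_\gamma$ and given a typical orbit, Lemma~\ref{lem:signs}\ref{s:mean} gives $\EE_*S\ge cn$, so by part \ref{s:upper} this event has probability at most $C\exp(-cn)$. Lemma~\ref{lem:typical} bounds the probability of the other orbits. The case $\gamma^*<-\eta/L$ is symmetric. Lastly, by \eqref{eq:crossing} and $K\le L$, the probability that $|\gamma^*|\le\eta/L$ and the critical tie is not typical is at most $2\eta\sup_{|\gamma|\le\eta/L}\nu_\gamma(T<\zeta n)$. Lemma~\ref{lem:typical} now yields \eqref{eq:T}.

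\medskip\noindent\textbf{Upper bounds.}
Fix $|\gamma|\le\eta/L$, and condition $\nu_\gamma$ on a typical orbit and on the signs in the districts of $Z$. This determines $K$ and does not change the law of $S$. For an integer $r$ with $0\le r<K$, the event $R=r$ is the event $S=u_r$, where
\begin{equation}\label{eq:ur}
u_r=w-\frac H2-r-\sum_{j\in Z}S_j,\qquad|u_r|\le2\kappa k .
\end{equation}
Its conditional probability is at most $\Pi=\max_{|u|\le2\kappa k}\PP_*(S=u)$, which depends only on $\gamma$ and the orbit. For every $b\ge0$ we have
\begin{equation}\label{eq:Pi}
\Pi\le C_b\,n^{-1/2}\,\big(1+k/\sqrt L\big)^b\,(1+|\tau|)^{-b}.
\end{equation}
Indeed, if $|\tau|$ exceeds a large constant times $k/\sqrt n$, then parts \ref{s:mean} and \ref{s:upper} of Lemma~\ref{lem:signs} give $\Pi\le Cn^{-1/2}\exp(-c\tau^2)$. Otherwise $1+|\tau|\le C(1+k/\sqrt L)$, and the bound $\Pi\le Cn^{-1/2}$ suffices.

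For $a\ge1$ and $b\ge0$, define
\[
I(a,b)=\int_{|\gamma|\le\eta/L}(1+|\tau|)\;\nu_\gamma\big[\one_{\{T\ge\zeta n\}}\,|K|^a\,k^{b/2}\,\Pi\big]\,d\gamma .
\]
We apply Lemma~\ref{lem:signs}\ref{s:gain}, then \eqref{eq:Pi} with exponent $a+3$, and then Theorem~\ref{thm:cycles}. Since $d\gamma=d\tau/(L\sqrt n)$, we obtain
\begin{equation}\label{eq:I}
I(a,b)\le\frac{C_{a,b}}{nL}\,\sup_\gamma\nu_\gamma\Big[k^{(a+b)/2}\big(1+k/\sqrt L\big)^{a+3}\Big]\int_\RR\frac{d\tau}{(1+|\tau|)^2}\le C_{a,b}\,L^{(a+b-2)/4}.
\end{equation}
At most $2z+1$ values of $R$ give $\Delta\le z$, and $R$ has $K$ possible values in all. Write $\tau^*=L\sqrt n\,\gamma^*$. By \eqref{eq:crossing} and \eqref{eq:I}, the critical tie satisfies
\begin{align}
\PP(\Delta\le z,\ \calT)&\le(2z+1)\,I(1,0)\le C(z+1)L^{-1/4},&
\EE[K^a\one_\calT]&\le I(a+2,0)\le C_aL^{a/4},\label{eq:up1}\\
\EE[|\tau^*|\one_\calT]&\le I(2,0)\le C,&
\EE[\sqrt k\,\one_\calT]&\le I(2,1)\le CL^{1/4}.\label{eq:up2}
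\end{align}
As $\Delta\le K\le L\le\kappa n$, the bounds \eqref{eq:T} and \eqref{eq:up1} prove both upper bounds of the theorem.

\medskip\noindent\textbf{Lower bounds.}
Taking $z$ to be a small multiple of $L^{1/4}$, rounded down, in the upper bound on $\PP(\Delta\le z)$ shows that $\EE[\Delta]\ge cL^{1/4}$.

For a constant $M$, let $\calA$ denote the following conditions on $\gamma$ and a tie:
\[
|\gamma|\le\eta/L,\qquad T\ge\zeta n,\qquad|\tau|\le M,\qquad k\le M\sqrt n,\qquad1\le K\le ML^{1/4}.
\]
By \eqref{eq:T}, \eqref{eq:up1}, \eqref{eq:up2}, and Markov's inequality, we can fix $M$ so that $\gamma^*$ and the critical tie satisfy $\calA$ with probability at least $1/2$. We choose $L_0$ after $M$.

Whether $\calA$ holds depends only on $\gamma$, the orbit, and the signs in the districts of $Z$. Condition on these, and suppose that $\calA$ holds. By \eqref{eq:ur} and Lemma~\ref{lem:signs}\ref{s:mean}, we have $|u_r-\EE_*S|\le CM\sqrt n$ for every integer $0\le r<K$. Each $u_r$ lies in the coset of $S$, because $R$ is an integer. By parts \ref{s:upper} and \ref{s:lower} of Lemma~\ref{lem:signs}, each of the $K$ events $R=r$ has conditional probability between $cn^{-1/2}$ and $Cn^{-1/2}$. At least $\min\{z+1,K\}$ of them give $\min\{R,K-R\}\le z$. The factor $K$ in \eqref{eq:crossing} is fixed by the conditioning, so
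\[
\PP(\Delta\le z)\ \ge\ c\,\EE\left[\one_\calA\min\left\{1,\frac{z+1}{K}\right\}\right]\ \ge\ c\min\left\{1,\frac{z+1}{L^{1/4}}\right\}.\qedhere
\]
\end{proof}

\section{Consequences for the Apportionment Methods}\label{sec:methods}

The $3$-proportional method (TPM) of \citet{CCDV24} returns a proportional tensor with exact list totals and a gender deviation of at most four seats. It keeps all district magnitudes whenever this is possible. Its variant with a threshold (TPM3) differs only in how the list totals are computed. Theorem~\ref{thm:main} applies to both, with $L$ the number of lists that obtain seats.

\begin{corollary}\label{cor:tpm}
Consider a $\kappa$-regular election with $L\ge L_0$, an even house size, and fixed national vote counts from which TPM or TPM3 computes the list totals $m$. The method meets all three families of totals with probability $\Theta(L^{-1/4})$. It respects all district magnitudes with probability $\Theta(L^{-1/4})$ as well.
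\end{corollary}

\begin{proof}
The two events are $\Delta=0$ and $\Delta\le4$.
\end{proof}

Replacing four by any other constant leads to the same conclusion. The alternative is to remove the cap and always return the end of the critical tie that is closer to parity. This rule never alters a district magnitude or a list total. In $\kappa$-regular elections with $L\ge L_0$, its expected gender deviation is $O(L^{1/4})$, and the probability that the deviation exceeds $tL^{1/4}$ decays faster than any power of $t$. If parity must hold exactly, it can then be restored by moving $\Delta$ seats to the other gender within the same district and list. The result meets all totals and differs from a proportional tensor in the gender of $O(L^{1/4})$ seats on average, however large the house is.

\section{Discussion}

We have determined, for $\kappa$-regular random elections with many lists, the cost of adding gender parity to an exact biproportional apportionment. In the worst case this cost is linear in the number of lists, and simulations at one size might suggest that it is bounded. In our model its order is the fourth root of the number of lists, and the probability of exact proportionality has the reciprocal order. The number of districts and the house size affect neither order.

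We have not tried to optimize the constants, and Theorem~\ref{thm:main} makes no numerical prediction for a particular election. The deviations of zero to three seats reported by \citet{CCDV24} are of the size that the exponent suggests, since $22^{1/4}\approx2.2$.

Our proof uses bounded district magnitudes, list totals fixed in advance, and noise with a sharp upper endpoint, whose law is the same for both genders up to a national factor. It does not cover heavy-tailed votes, or the plurality constraints under which the top candidate of each district must be elected. It would be interesting to know whether the exponent persists in those settings. A further question concerns more demographic groups, such as ethnic groups. With $r$ independent demographic constraints there should be $r$ tied cycles, and we conjecture that for fixed $r$ an exact apportionment then exists with probability $\Theta(L^{-r/4})$.

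\end{document}
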